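# The Smallest Possible Variance for Estimating a Marginal Causal Excursion Effect with Binary Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

A micro-randomized trial randomizes each participant at $T$ time points. Qian et al. (2021) proposed an estimator, EMEE, of a marginal log relative risk in such trials and left its efficiency open. We determine how far it can be improved. Suppose that the binary outcome is immediate, its conditional success probabilities lie in $[\delta,1-\delta]$, participants are always available, and the fully marginal effect is constant over time. Then the smallest semiparametric variance bound, over all known protocols and all data distributions, is $\exp\{-2\sqrt{c_\delta T}+O(\log T)\}$. The constant $c_\delta$ is explicit and is the same for every effect size in the interior of the feasible range. At the null, a reweighted EMEE attains this rate in a trial where the usual EMEE and its later refinement have variance at least of order $T^{-2}$. A lower bound $\exp(-C\sqrt T)$ persists for bounded discrete moderators and for availability, provided that history changes their probabilities by at most a constant factor. Without this proviso, the smallest bound at the null, for discrete moderators with second moment at most one, is of order $\{4\delta(1-\delta)\}^T$. All variances are asymptotic in the number of participants, with $T$ fixed.

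## 1 Introduction

In a micro-randomized trial (MRT), each participant is randomized many times to receive or not receive a mobile health treatment. Such trials are often long and small. BariFit, analyzed by Qian et al. (2021), followed 45 participants for 112 days. It is therefore natural to ask how much $T$ randomizations of one person can be worth.

For a constant effect conditional on the whole history, the answer is known. The efficient score of Qian et al. (2021, Theorem 1) is a sum of $T$ uncorrelated terms. When success probabilities are bounded away from 0 and 1, the information is at most of order $T$. The primary analysis of an MRT, however, concerns a causal excursion effect that is marginal over the history. Qian et al. estimate it by EMEE, and they report in their Section 5 that they could not obtain its efficiency bound.

We show that the marginal effect obeys a different law. A marginal model allows the conditional effect to depend on earlier outcomes, and this dependence can cancel earlier noise. With a binary outcome the cancellation is limited, because a risk difference is bounded.

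Our first contribution is to locate the limit. Take an immediate outcome with success probabilities in $[\delta,1-\delta]$, full availability, and a constant fully marginal effect. Then every regular estimator has asymptotic variance at least $(\delta^3/100)\,T^{-3}\exp(-2\sqrt{c_\delta T})$, whatever the protocol and the covariates.

Our second contribution is a set of trials that match this bound up to a power of $T$. They show that the largest possible gain over the usual EMEE is the factor $\exp\{2\sqrt{c_\delta T}+O(\log T)\}$.

Our third contribution concerns discrete moderators and availability. We give a condition under which the order $\sqrt T$ of the exponent persists, and we show that without it the exponent can be of order $T$.

## 2 Preliminaries

### 2.1 The estimator of the marginal excursion effect

Let $A_t$ be the binary treatment at time $t$, $p_t$ its known randomization probability, and $Y_t$ the binary outcome that follows. For the fully marginal effect, with full availability and an intercept-only working model, EMEE sets to zero the sample mean of

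$$
\sum_{t=1}^T (e^{-A_t\beta}Y_t-e^{\alpha})
\Big(\frac{\tilde p_t}{p_t}\Big)^{A_t}\Big(\frac{1-\tilde p_t}{1-p_t}\Big)^{1-A_t}
\begin{bmatrix}1\\ A_t-\tilde p_t\end{bmatrix}. \tag{1}
$$

The analyst chooses the numerator probabilities $\tilde p_t\in(0,1)$. By the *usual EMEE* we mean (1) with $\tilde p_t$ constant in $t$.

### 2.2 Related literature and our contribution

The closest work is Cheng, Bell and Qian (2026). They derive an efficiency bound for excursion effects, and an estimator that attains it, under two working assumptions. One of these is that estimating functions at different times are uncorrelated. For a constant fully marginal effect, their information is again at most of order $T$ in our setting. Bao et al. (2023) improve on EMEE for outcomes measured over several time points, but their weighting coincides with that of EMEE for immediate outcomes. Guo, Richardson and Robins (2021) show that excursion effects depend on the protocol. Our Theorem 4 borrows their device of an interaction between consecutive treatments.

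At a given distribution, efficiency bounds for moment restrictions are described by Chamberlain (1987) and, for non-nested conditioning variables, by Hristache and Patilea (2011). Known treatment probabilities are handled by projection, as in Robins, Rotnitzky and Zhao (1994). Our Lemma 1 is an instance of this theory, and we claim no novelty for it. Our subject is the infimum of the bound over distributions, which to our knowledge has not been determined.

Cancelling old noise by feedback is the idea of Schalkwijk and Kailath (1966); see also Gallager and Nakiboğlu (2010). The example in Theorem 6(b) is a binary relative of their scheme. Bits whose conditional probabilities lie in $[\delta,1-\delta]$ are the sources of Santha and Vazirani (1986). Rates of the form $\exp(-C\sqrt T)$ also arise from repeating bits in noisy search (Variani et al., 2015). Our weights resemble the tapered node clusters of rational approximation (Trefethen, Nakatsukasa and Weideman, 2021). The proofs below use no result from the works in this paragraph.

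## 3 Definition and assumptions

### 3.1 Notation and observed data

We observe $n$ independent copies of $(X_1,A_1,\dots,X_T,A_T,X_{T+1})$, with law $P$ and Euclidean covariates $X_t$. The history is $H_t=(X_1,A_1,\dots,A_{t-1},X_t)$. The availability indicator $I_t$ is a component of $X_t$, and the outcome $Y_t\in\{0,1\}$ is a component of $X_{t+1}$. This is the case $\Delta=1$ of Qian et al. The moderator $S_t$ is a known vector function of $H_t$. Write

$$
p_t=\Pr(A_t=1\mid H_t),\qquad \mu_t(a)=E(Y_t\mid H_t,A_t=a).
$$

Fix $\delta\in(0,1/2)$ and define

$$
\rho=1-2\delta,\qquad y_0=\log\frac{1-\delta}{\delta},\qquad \Lambda(y)=\log\{\delta e^{y}+(1-\delta)e^{-y}\}.
$$

The function $\Lambda$ is strictly convex and vanishes at $0$ and $y_0$. The constant in our results is

$$
c_\delta=\int_0^{y_0}\frac{-\Lambda(y)}{y}\,dy. \tag{2}
$$

For example, $c_{0.2}\approx0.44$ and $c_{0.1}\approx0.97$. Note that $1-\rho^2=4\delta(1-\delta)$.

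We write $x_+=\max(x,0)$ and set $\operatorname{sgn}(0)=0$. The letter $C$ denotes positive constants that depend only on $\delta$ unless we say otherwise.

### 3.2 The model and its efficiency bound

We use the identified form of the excursion effect model:

$$
\log\frac{E\{\mu_t(1)\mid S_t,I_t=1\}}{E\{\mu_t(0)\mid S_t,I_t=1\}}=S_t^{\top}\beta,\qquad 1\le t\le T. \tag{3}
$$

**Assumption 1 (Known protocol).** The functions $p_t$ are known. They vanish when $I_t=0$ and are bounded away from 0 and 1 when $I_t=1$.

**Assumption 2 (Noisy outcomes).** When $I_t=1$, we have $\delta\le\mu_t(a)\le1-\delta$ for $a=0,1$.

**Assumption 3 (Discrete moderators).** Each $S_t$ takes finitely many values. Their number may grow with $T$.

Call $P$ *admissible* if it satisfies (3) and Assumptions 1–3. Let $\mathcal I(P)$ be the efficient information for $\beta$ in the model defined by (3) and the known protocol. Assumption 2 restricts the true law and is not imposed on this model. Put

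$$
V(P)=1/\lambda_{\max}\{\mathcal I(P)\}.
$$

For scalar $\beta$, this is the semiparametric bound on the asymptotic variance of $\sqrt n(\hat\beta-\beta)$. For vector $\beta$, it bounds from below the asymptotic variance of every regular estimator of $u^\top\beta$ with $\|u\|=1$.

Define

$$
\phi_t(b)=I_t\Big\{e^{-S_t^\top b}\frac{A_tY_t}{p_t}-\frac{(1-A_t)Y_t}{1-p_t}\Big\},
$$

read as zero when $I_t=0$, and write $\phi_t=\phi_t(\beta)$. For bounded real functions $d_t$ and $h_t$, let

$$
\Psi=\sum_{t=1}^T\{d_t(S_t)\phi_t+h_t(H_t)(A_t-p_t)\},\qquad
G(d)=\sum_{t=1}^TE\{I_t\,d_t(S_t)\,\mu_t(0)\,S_t\}. \tag{4}
$$

Appendix A proves the following description of the bound.

**Lemma 1.** *For admissible $P$, $V(P)=\inf E(\Psi^2)/\|G(d)\|^2$, where the infimum is over all $d,h$ with $G(d)\ne0$.*

## 4 A lower bound for the fully marginal effect

In this section and the next, $S_t=I_t=1$ for all $t$, as in the primary analysis of BariFit. The following result is proved in Appendix B.

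**Theorem 1.** *For every $T\ge1$ and every admissible $P$ with $S_t=I_t=1$,*

$$
V(P)\ \ge\ \frac{\delta^3}{100\,T^3}\,\exp\big(-2\sqrt{c_\delta T}\big).
$$

**Remark 1.** The bound does not depend on $\beta$, on the covariates or on the protocol. It therefore applies to any regular covariate-adjusted estimator, and to any randomization scheme that adapts to the participant's own history.

## 5 Trials that attain the bound

All our examples have outcome probabilities of the form

$$
\mu_t(a)=\tfrac12\{1+(2a-1)\tau_t\},\qquad |\tau_t|\le\rho, \tag{5}
$$

where the conditional risk difference $\tau_t$ is a function of $H_t$. Assumption 2 then holds. The sign $\xi_t=(2A_t-1)(2Y_t-1)$ satisfies $E(\xi_t\mid H_t,A_t)=\tau_t$.

For the first example, randomize with $p_t=1/2$ and set

$$
w_t=\exp\sqrt{c_\delta(T-t)},\qquad Z_t=\sum_{s\le t}w_s\xi_s,\qquad \tau_t=-\rho\operatorname{sgn}(Z_{t-1}). \tag{6}
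$$

The three theorems of this section are proved in Appendix D, using a lemma from Appendix C.

**Theorem 2.** *The law defined by (5) and (6), with $S_t=I_t=1$, is admissible with $\beta=0$. Under this law:*

*(a) EMEE with $\tilde p_t(1-\tilde p_t)=w_t/(4w_1)$ has asymptotic variance at most $C\exp(-2\sqrt{c_\delta T})$.*

*(b) The usual EMEE has asymptotic variance at least $16\delta(1-\delta)/T^2$. So does the estimator of Cheng, Bell and Qian (2026) with correctly specified nuisance functions.*

**Remark 2.** If $\epsilon\le p_t\le1-\epsilon$, the usual EMEE has asymptotic variance at most $\epsilon^{-2}\delta^{-4}$ at every admissible law with $S_t=I_t=1$. To see this, divide the second row of (1) by $\tilde p_t(1-\tilde p_t)$. At the limiting parameter values each summand is at most $1/(\epsilon\delta)$ in absolute value. Its expected derivative is zero in $\alpha$ and at most $-\delta$ in $\beta$.

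By Theorems 1 and 2, the largest factor by which a regular estimator can improve on the usual EMEE over these laws is therefore $\exp\{2\sqrt{c_\delta T}+O(\log T)\}$.

**Remark 3.** Qian et al. suggested that an efficient marginal estimator would contain an analogue of the inverse-variance weight in their conditional estimator. Under (6), the pair $(A_t,Y_t)$ is uniform on $\{0,1\}^2$ at every $t$. Weights computed from these one-time distributions are constant, so they give none of the gain in Theorem 2.

**Remark 4.** Here is a heuristic for the square root. Suppose that the weights shrink by a factor $e^{-\lambda}$ per step. While the conditional effect keeps $Z_t$ comparable to $w_t$, the normalized squared error falls like $e^{-2\lambda t}$. But with probability about $e^{-c_\delta/\lambda}$, an unlucky run moves $Z_t$ further than the remaining weights can correct. The two errors balance when $\lambda$ is of order $T^{-1/2}$.

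The phenomenon is not confined to the null. Assumption 2 forces $|\beta|\le y_0$, and the same constant is sharp throughout the interior of this range.

**Theorem 3.** *Fix $\beta$ with $|\beta|<y_0$. Over admissible laws with $S_t=I_t=1$ and effect $\beta$,*

$$
\inf_P V(P)=\exp\big\{-2\sqrt{c_\delta T}+O(\log T)\big\}\qquad(T\to\infty),
$$

*where the implied constant depends only on $\delta$ and $\beta$. The rate is attained with the constant randomization probability $1/(1+e^{\beta})$.*

In (6), the participant's response depends on a finely weighted summary of the past. The protocol can keep that summary instead. Consider participants who follow (5) with

$$
\tau_1=0,\qquad \tau_t=-\rho(2A_{t-1}-1)\quad(t\ge2). \tag{7}
$$

After the first time point, their success probability is $1-\delta$ if the treatment has just changed and $\delta$ if it has not.

**Theorem 4.** *Assume (5) and (7), with $S_t=I_t=1$. Under $p_t=1/2$, the law is admissible with $\beta=0$, and*

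$$
V(P)=4\{1+(T-1)/(1-\rho^2)\}^{-1}.
$$

*There is a protocol with $p_t\in\{1/4,1/2,3/4\}$ under which the law is again admissible with $\beta=0$, and $V(P)\le C\exp(-\rho\sqrt T/8)$.*

## 6 Moderators and availability

With moderators or availability, the weight $I_td_t(S_t)$ in (4) can respond to the past. The next assumption limits that response. Let $\pi_t(s)=\Pr(I_t=1,S_t=s\mid X_1)$.

**Assumption 4 (Noisy context).** For some $\kappa\in(0,1]$, all $s$ and all $t\ge2$,

$$
\kappa\,\pi_t(s)\le\Pr(I_t=1,S_t=s\mid H_{t-1})\le\pi_t(s)/\kappa .
$$

Appendix E proves the following two results.

**Theorem 5.** *If $P$ is admissible, $\|S_t\|\le1$ and Assumption 4 holds, then $V(P)\ge\exp(-C\sqrt T)$, where $C$ depends only on $\delta$ and $\kappa$.*

**Remark 5.** Under full availability, Assumption 4 holds with $\kappa=1$ when $S_t$ is a function of time and baseline variables. It holds with $\kappa=\delta$ when $S_t$ is a function of $Y_{t-1}$. After rescaling, Theorem 5 thus covers each moderator that Qian et al. used for BariFit. Theorem 2 shows that the order $\sqrt T$ cannot be reduced.

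**Theorem 6.** *Consider admissible laws with $\beta=0$ and $E\|S_t\|^2\le1$ for all $t$.*

*(a) Every such law has $V(P)\ge C^{-1}\{4\delta(1-\delta)\}^{T}$.*

*(b) One such law, with $I_t=1$ and scalar $S_t$, has $V(P)\le4\{4\delta(1-\delta)\}^{T-1}$.*

*(c) One such law, with $S_t=1$ and history-dependent availability, has $V(P)\le C\{4\delta(1-\delta)\}^{T/2}$.*

**Remark 6.** Part (c) shows that Theorem 1 fails if availability is unrestricted.

## 7 Discussion

For immediate, noisy binary outcomes there are three regimes. Information about a constant conditional effect grows at most linearly in $T$. Under full availability, information about a constant fully marginal effect can reach $\exp\{2\sqrt{c_\delta T}+O(\log T)\}$ and no more. At the null, with discrete moderators or availability determined by the history, it can grow exponentially.

These are best-case results, and the examples are built to be extreme. We do not claim that such gains occur in existing trials, or that the asymptotic variances are reached at small $n$. The examples do show that an efficiency bound derived under uncorrelated time points can differ from the true bound by more than any power of $T$.

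Theorem 4 also bears on interpretation. An excursion effect is defined relative to the protocol, and there the protocol steers later conditional effects against earlier noise. A very small standard error may then reflect the protocol's control over the estimand, without any precise knowledge of how participants respond.

Three questions remain open. The first is the power of $T$ between Theorems 1 and 2. The second is the exact exponential rate under availability alone. The third is the extension to outcomes measured over $\Delta>1$ time points.

## References

Bao, Y., Bell, L., Williamson, E., Garnett, C. and Qian, T. (2023). Estimating causal effects for binary outcomes using per-decision inverse probability weighting. arXiv:2308.12260.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics* 34, 305–334.

Cheng, Z., Bell, L. and Qian, T. (2026). Efficient and globally robust causal excursion effect estimation. *Electron. J. Statist.* 20(2). arXiv:2311.16529.

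Gallager, R. G. and Nakiboğlu, B. (2010). Variations on a theme by Schalkwijk and Kailath. *IEEE Trans. Inform. Theory* 56, 6–17.

Guo, F. R., Richardson, T. S. and Robins, J. M. (2021). Discussion of Qian et al. (2021). *Biometrika* 108. arXiv:2103.02323.

Hristache, M. and Patilea, V. (2011). Semiparametric efficiency bounds for seemingly unrelated conditional moment restrictions. arXiv:1111.6428.

Qian, T., Yoo, H., Klasnja, P., Almirall, D. and Murphy, S. A. (2021). Estimating time-varying causal excursion effects in mobile health with binary outcomes. *Biometrika* 108, 507–527. arXiv:1906.00528.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Am. Statist. Assoc.* 89, 846–866.

Santha, M. and Vazirani, U. V. (1986). Generating quasi-random sequences from semi-random sources. *J. Comput. System Sci.* 33, 75–87.

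Schalkwijk, J. P. M. and Kailath, T. (1966). A coding scheme for additive noise channels with feedback, I. *IEEE Trans. Inform. Theory* 12, 172–182.

Trefethen, L. N., Nakatsukasa, Y. and Weideman, J. A. C. (2021). Exponential node clustering at singularities for rational approximation, quadrature, and PDEs. *Numer. Math.* 147, 227–254.

Variani, E., Lahouel, K., Bar-Hen, A. and Jedynak, B. (2015). Non-adaptive policies for 20 questions target localization. *Proc. IEEE Int. Symp. Inform. Theory*.

# Appendix

## A Proof of Lemma 1

Let $\Phi(b)$ be the vector with entries $1(S_t=s)\phi_t(b)$, indexed by the pairs $(t,s)$ with $\Pr(I_t=1,S_t=s)>0$. Identify $d$ with the vector of values $d_t(s)$. With $M=-\partial E\Phi(b)/\partial b^\top$ at $b=\beta$, equation (3) gives $G(d)=M^\top d$.

Define

$$
\tilde\Phi(b)=\Phi(b)-E\Phi(b)-\sum_{t=1}^T\big[E\{\Phi(b)\mid H_t,A_t\}-E\{\Phi(b)\mid H_t\}\big],\qquad \Sigma(b)=\operatorname{Var}\tilde\Phi(b).
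$$

The $t$th summand has the form $h(H_t)(A_t-p_t)$ with $h$ bounded. Functions of this form are orthogonal to constants and orthogonal across $t$. Hence $\tilde\Phi(b)$ is the residual of $\Phi(b)$ after projection on the constants and on all such functions. In particular,

$$
d^\top\Sigma(\beta)d=\min_hE(\Psi^2).
$$

The matrix $\Sigma(b)$ is positive definite. Indeed, for $d\neq0$ let $t$ be the last time with $d_t\ne0$. Then $d^\top\tilde\Phi(b)$ equals $d_t(S_t)\phi_t(b)$ plus a function of $(H_t,A_t)$, and it has positive variance by Assumption 2.

For $b$ near $\beta$, define a probability law by

$$
\frac{dP_b}{dP}=1-\{E\Phi(b)\}^\top\Sigma(b)^{-1}\tilde\Phi(b).
$$

By orthogonality, every $h(H_t)(A_t-p_t)$ has mean zero under $P_b$, so $P_b$ has the given protocol. Also $E_{P_b}\Phi(b)=0$, so $P_b$ satisfies (3) with parameter $b$.

The score of this submodel at $\beta$ is $M^\top\Sigma(\beta)^{-1}\tilde\Phi(\beta)$. This bounded function has mean zero under every law in the model with parameter $\beta$, so it is orthogonal to all nuisance scores. It is therefore the efficient score, and $\mathcal I(P)=M^\top\Sigma(\beta)^{-1}M$. The largest eigenvalue of this matrix is $\sup_{d\neq0}\|M^\top d\|^2/\{d^\top\Sigma(\beta)d\}$. ∎

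## B Proof of Theorem 1

Here the $d_t$ are numbers. Normalize them so that $\sum_t|d_t|=1$. Then $|G(d)|\le1$, and by Lemma 1 it suffices to bound $E(\Psi^2)$ from below.

**Step 1: removing the protocol and the covariates.** Let $\omega_1,\dots,\omega_T$ be independent, taking the values $1,-1,0$ with probabilities $\delta,\delta,\rho$. Given $\omega$, generate the data in time order.

- Draw $X_1$ from its law, and draw each $A_t$ from the protocol.
- Set $Y_t=A_t$ if $\omega_t=1$, and $Y_t=1-A_t$ if $\omega_t=-1$. If $\omega_t=0$, draw $Y_t$ with success probability $\{\mu_t(A_t)-\delta\}/\rho$.
- Draw the rest of $X_{t+1}$ from its conditional law given $(H_t,A_t,Y_t)$.

Since $\omega_t$ is independent of $(H_t,A_t)$, the data have law $P$. Given $(\omega,H_t)$, the treatment $A_t$ still has mean $p_t$. Therefore

$$
E(\Psi\mid\omega)=\sum_td_tE(\phi_t\mid\omega).
$$

The variable $E(\phi_t\mid\omega)$ depends only on $\omega_1,\dots,\omega_t$ and lies in $[-1,e^{-\beta}]$. It equals $e^{-\beta}$ when $\omega_t=1$ and $-1$ when $\omega_t=-1$. We may thus write

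$$
E(\phi_t\mid\omega)=\tfrac12(1+e^{-\beta})\{x_t-\tanh(\beta/2)\},
$$

where $|x_t|\le1$ and $x_t=\omega_t$ whenever $\omega_t\ne0$. By Jensen's inequality, for a constant $z$,

$$
4E(\Psi^2)\ge E\Big(\sum_td_tx_t-z\Big)^2. \tag{B.1}
$$

Replacing $(d_t,x_t,\omega_t)$ by its negative where necessary, we may assume that $d_t\ge0$.

**Step 2: comparison with independent signs.** Let $\eta_t=1$ if $\omega_t=1$, and $\eta_t=-1$ otherwise. Let $\eta_t'=1$ if $\omega_t=-1$, and $\eta'_t=-1$ otherwise. Then $-\eta_t'\ge x_t\ge\eta_t$, and the sequences $\eta$ and $\eta'$ have the same law. Put $N_s=\sum_{t\ge s}d_t\eta_t$, with $N_{T+1}=0$, and define $N_s'$ likewise.

Fix $s$ and condition on $\omega_1,\dots,\omega_{s-1}$. If $\sum_{t<s}d_tx_t\ge z$, then $\sum_td_tx_t-z\ge N_s$. Otherwise $\sum_td_tx_t-z\le-N_s'$. In both cases the conditional second moment is at least $E\{(N_s)_+^2\}$. Averaging over $s$ and using a union bound gives, for every $\theta>0$,

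$$
4E(\Psi^2)\ge\frac1{T\theta^2}\Pr\Big(\max_s\theta N_s\ge1\Big). \tag{B.2}
$$

**Step 3: tilting, stopped in reverse time.** Note that $Ee^{y\eta_t}=e^{\Lambda(y)}$. Under a new law $Q$, let the $\eta_t$ be independent, with densities $\exp\{\theta d_t\eta_t-\Lambda(\theta d_t)\}$ relative to their original laws. Define

$$
F(\theta)=\sum_t\{-\Lambda(\theta d_t)\}_+ .
$$

Let $\mathcal E_s$ be the event that $s$ is the largest index with $\theta N_s\ge1$. It depends only on $\eta_s,\dots,\eta_T$. On $\mathcal E_s$ we have $\theta N_{s+1}<1$. So the likelihood ratio of the original law to $Q$, for $(\eta_{s+1},\dots,\eta_T)$, is

$$
\exp\Big\{-\theta N_{s+1}+\sum_{t>s}\Lambda(\theta d_t)\Big\}\ge e^{-1-F(\theta)}.
$$

For the single coordinate $\eta_s$, the ratio is at least $\delta$. Summing over the disjoint events $\mathcal E_s$ gives

$$
\Pr\Big(\max_s\theta N_s\ge1\Big)\ge\delta e^{-1-F(\theta)}\,Q(\theta N_1\ge1).
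$$

Next, $Q(\eta_t=-1)\le e^{-2\theta d_t}/\delta$ and $ye^{-y}\le1/e$. Hence

$$
E_Q\{\theta(1-N_1)\}=\sum_t2\theta d_t\,Q(\eta_t=-1)\le\frac{T}{e\delta}.
$$

If $\theta\ge2T/\delta$, then $\theta-1\ge T/\delta$. Markov's inequality, applied to $\theta(1-N_1)\ge0$, gives $Q(\theta N_1<1)\le1/e<1/2$. With (B.2), we obtain

$$
E(\Psi^2)\ge\frac{\delta}{8eT}\,\theta^{-2}e^{-F(\theta)}\qquad(\theta\ge2T/\delta). \tag{B.3}
$$

**Step 4: averaging over scales.** By (2), each nonzero $d_t$ contributes exactly $c_\delta$ to $\int_0^\infty F(\theta)\,d\theta/\theta$. Put $r=\sqrt{c_\delta T}$ and $\theta_u=(2T/\delta)e^u$. Then

$$
\frac1r\int_0^r\{2u+F(\theta_u)\}\,du\le r+\frac{c_\delta T}{r}=2r.
$$

Some $u\in[0,r]$ therefore has $2u+F(\theta_u)\le2r$. At this $u$, (B.3) gives $E(\Psi^2)\ge\delta^3e^{-2r}/(32eT^3)$. Since $32e<100$, the theorem follows. ∎

## C A lemma on sign feedback

Let $L$ be continuously differentiable and strictly convex on $[0,y_L]$, with $L(0)=L(y_L)=0$. Define

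$$
k(x)=-L(y_Le^{-x}),\qquad c=\int_0^\infty k(x)\,dx.
$$

The function $k$ is nonnegative and unimodal, vanishes at 0, and decays exponentially. For $L=\Lambda$ we have $y_L=y_0$ and $c=c_\delta$. For $\ell\ge0$, put

$$
v_t=\{c(T-t)+\ell^2\}^{1/2},\qquad w_t=e^{v_t}. \tag{C.1}
$$

**Lemma C.1.** *Let $(x_s)$ be adapted to a filtration $(\mathcal F_s)$, with $|x_s|\le B$. Let $K\ge0$ and $Z_t=Z_0+\sum_{s\le t}w_sx_s$, where $Z_0$ is a constant with $|Z_0|\le Kw_1$. Fix $t\le T$, and suppose that for all $s\le t$ and $y\in[0,y_L]$,*

$$
E\big[\exp\{y\operatorname{sgn}(Z_{s-1})x_s\}\mid\mathcal F_{s-1}\big]\le e^{L(y)}\quad\text{on }\{|Z_{s-1}|>Kw_s\}. \tag{C.2}
$$

*Then, for every $z\ge0$ and a constant $C$ depending only on $L$ and $B$,*

$$
E\{(|Z_t|-z)_+^2\}\le Cw_t^2\sum_{s=1}^t\exp\Big\{y_L\Big(K-\frac z{w_s}\Big)-\frac{2v_t}{c}\int_0^{v_s-v_t}k(x)\,dx\Big\}. \tag{C.3}
$$

*Proof.* By symmetry it suffices to bound $E\{(Z_t-z)_+^2\}$. The events

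$$
\mathcal E_s=\{Z_{s-1}\le Kw_s,\ \text{and } Z_{r-1}>Kw_r\text{ for all }s<r\le t\},\qquad 1\le s\le t,
$$

partition the sample space. On $\mathcal E_s$ we have $Z_s\le(K+B)w_s$.

Take $\theta=y_L/w_s$ and use the inequality $x_+^2\le\theta^{-2}e^{\theta x}$. Apply (C.2) successively at the times $r=t,\dots,s+1$, with $y=\theta w_r\le y_L$. This gives

$$
E\{(Z_t-z)_+^2;\mathcal E_s\}\le\frac{w_s^2}{y_L^2}\exp\Big\{y_L\Big(K+B-\frac z{w_s}\Big)-\sum_{r=s+1}^tk(v_s-v_r)\Big\}.
$$

The map $r\mapsto k(v_s-v_r)$ is unimodal on the real interval $[s,t]$ and vanishes at $s$. So the last sum is at least $\int_s^tk(v_s-v_r)\,dr-\max k$. With $D=v_s-v_t$, the substitution $x=v_s-v_r$ gives

$$
\int_s^tk(v_s-v_r)\,dr=\frac2c\int_0^Dk(x)(v_t+D-x)\,dx
\ \ge\ \frac{2v_t}c\int_0^Dk(x)\,dx+2D-\frac2c\int_0^\infty xk(x)\,dx.
$$

The inequality holds because $k(x)(D-x)\le0$ for $x>D$. Finally, $w_s^2e^{-2D}=w_t^2$, and summing over $s$ proves (C.3). ∎

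We record the case $K=\ell=z=0$ and $t=T$. Then $w_T=1$, and (C.3) gives $E(Z_T^2)\le CT$. For $t\le\sqrt T$ we have $v_t\ge\sqrt{cT}-\sqrt c$, so $\sum_tw_t\ge\frac12\sqrt T\,e^{\sqrt{cT}-\sqrt c}$. Hence

$$
\frac{1+E(Z_T^2)}{(\sum_tw_t)^2}\le C\exp(-2\sqrt{cT}). \tag{C.4}
$$

## D Proofs of Theorems 2, 3 and 4

Throughout this appendix, $\mathcal F_t$ is generated by $H_{t+1}$.

### D.1 Proof of Theorem 2

The law of $(\xi_1,\dots,\xi_T)$ is invariant under a global change of sign, which reverses each $\tau_t$. Thus $E\tau_t=0$ and $E\mu_t(0)=E\mu_t(1)=1/2$. So (3) holds with $\beta=0$.

Put $d_t=\tilde p_t(1-\tilde p_t)$. The second row of (1) is

$$
\sum_t2d_t(2A_t-1)(e^{-A_t\beta}Y_t-e^\alpha).
$$

The expectation of (1) has the unique root $e^\alpha=1/2$, $\beta=0$, and its derivative there is nonsingular. At this root the second row equals $\sum_td_t\xi_t$. Its expected derivative is $0$ in $\alpha$ and $-\sum_td_t/2$ in $\beta$. The sandwich formula gives the asymptotic variance

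$$
4E\Big(\sum_td_t\xi_t\Big)^2\Big/\Big(\sum_td_t\Big)^2. \tag{D.1}
$$

For (a), $d_t$ is proportional to $w_t$. When $Z_{t-1}\ne0$, the sign $\operatorname{sgn}(Z_{t-1})\xi_t$ equals 1 with conditional probability $\delta$. So (C.2) holds with $x_t=\xi_t$, $L=\Lambda$ and $K=0$, and (C.4) bounds (D.1).

For (b), $d_t$ is constant. Then (D.1) is at least

$$
4E\{\operatorname{Var}(\xi_T\mid H_T)\}/T^2\ge4(1-\rho^2)/T^2.
$$

The estimator of Cheng, Bell and Qian (2026, Section 3.2) sums the functions

$$
\frac{A_t-p_t}{p_t(1-p_t)}\big\{e^{-A_t\beta}Y_t-(1-p_t)e^{-\beta}\mu_t(1)-p_t\mu_t(0)\big\},
$$

each weighted by its expected derivative divided by its second moment. By their Theorem 3.5, its asymptotic variance is the corresponding sandwich. At $\beta=0$ these functions equal $\xi_t$, and every weight equals $-1/2$. The variance is again (D.1) with constant $d_t$. ∎

### D.2 Proof of Theorem 3

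The lower bound is Theorem 1. For the upper bound, symmetry no longer enforces (3). We enforce it by switching the feedback at a quantile, and we show that this quantile stays close to zero.

**Step 1: constants.** Put $m=\tanh(\beta/2)$ and $m_t=(-1)^{t-1}m$. Since $\rho=\tanh(y_0/2)$, we have $\gamma=\rho-|m|\in(0,1)$. Use the weights (C.1) with $L=\Lambda$ and

$$
K=\frac{4\log T}{y_0},\qquad \ell=K\max\Big\{\frac{3y_0}{2k_0},\frac{24c_\delta}{\gamma}\Big\},\qquad k_0=\frac2{c_\delta}\int_0^{\log(4/3)}k(x)\,dx.
$$

We take $T$ large in terms of $(\delta,\beta)$, so that in particular $K\ge1$. Since $v_t-v_{t+1}\le c_\delta/(2\ell)$,

$$
1\le(w_t/w_{t+1})^2\le1+\gamma/(12K). \tag{D.2}
$$

**Step 2: signs with prescribed means.** Let $Z_0=-\sum_{t=1}^Tw_tm_t$ and $Z_t=Z_{t-1}+w_tx_t$, where the signs $x_t\in\{-1,1\}$ are defined recursively. Let $q_t$ be a quantile of $Z_{t-1}$ at level $(1+m_t/\rho)/2$. Given the past, let $x_t$ have mean $g_t(Z_{t-1})$, where

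$$
g_t(z)=\rho\ \text{ for }z<q_t,\qquad g_t(z)=-\rho\ \text{ for }z>q_t .
$$

By the definition of a quantile, $g_t(q_t)\in[-\rho,\rho]$ can be chosen so that $Ex_t=m_t$.

The mean $EZ_{t-1}=-\sum_{s\ge t}w_sm_s$ is an alternating sum with decreasing terms. Hence $|EZ_{t-1}|\le w_t$, and $EZ_T=0$. Write $\sigma_t^2=\operatorname{Var}(Z_t)$. Both $\Pr(Z_{t-1}\le q_t)$ and $\Pr(Z_{t-1}\ge q_t)$ are at least $\gamma/2$. Chebyshev's inequality therefore gives

$$
|q_t|\le w_t+\sigma_{t-1}\sqrt{2/\gamma}. \tag{D.3}
$$

Moreover,

$$
\operatorname{Cov}(Z_{t-1},x_t)=E[(Z_{t-1}-q_t)\{g_t(Z_{t-1})-m_t\}]
\le-\gamma E|Z_{t-1}-q_t|\le-\frac\gamma2E|Z_{t-1}-EZ_{t-1}|.
$$

Consequently,

$$
\sigma_t^2\le\sigma_{t-1}^2-\gamma w_tE|Z_{t-1}-EZ_{t-1}|+w_t^2. \tag{D.4}
$$

**Step 3: induction.** Put $u_t=\sigma_t^2/w_t^2$. We claim that for every $t\le T$,

$$
|q_s|\le Kw_s\quad(s\le t),\qquad u_t\le24K/\gamma. \tag{D.5}
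$$

For $t=1$ this holds because $q_1=Z_0$ and $u_1\le1$. Suppose that it holds at some $t<T$. By (D.2) and (D.3),

$$
|q_{t+1}|\le w_{t+1}\big(1+2\sqrt{48K}/\gamma\big)\le Kw_{t+1}
$$

for large $T$.

The first part of (D.5) implies (C.2) up to time $t$. Apply (C.3) with $z=2Kw_t$. If $w_t/w_s\ge3/4$, the $s$th exponent is at most $-y_0K/2$. Otherwise it is at most $y_0K-k_0\ell\le-y_0K/2$. Each summand is thus at most $T^{-2}$, and for large $T$,

$$
E\{(|Z_t|-2Kw_t)_+^2\}\le w_t^2 .
$$

Let $D=|Z_t-EZ_t|$, so that $D\le|Z_t|+Kw_t$. The elementary inequality

$$
D^2\le6Kw_tD+(D-3Kw_t)_+^2
$$

now yields $ED\ge w_t(u_t-1)_+/(6K)$. Inserting this in (D.4) at time $t+1$ and using (D.2), we get

$$
u_{t+1}\le\Big(1+\frac\gamma{12K}\Big)u_t-\frac{\gamma(u_t-1)}{6K}+1\le\Big(1-\frac\gamma{12K}\Big)u_t+2\le\frac{24K}\gamma .
$$

This proves (D.5). In particular, $E(Z_T^2)\le(24K/\gamma)e^{2\ell}=T^{O(1)}$.

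**Step 4: the trial.** Randomize with $p=1/(1+e^\beta)=(1-m)/2$. Set $x_t=(-1)^{t-1}\xi_t$, and use (5) with $\tau_t=(-1)^{t-1}g_t(Z_{t-1})$. The signs $x_t$ then have the law constructed in Step 2, and $E\tau_t=m$. The marginal relative risk is $(1+m)/(1-m)=e^\beta$ at every $t$, so the law is admissible.

Since $e^{-\beta}/p=1/(1-p)$,

$$
\phi_t=\frac{(2A_t-1)Y_t}{1-p}=\frac{\xi_t-m}{1+m}+\frac{A_t-p}{1-p}.
$$

Take $d_t=(-1)^{t-1}w_t$ and $h_t=-d_t/(1-p)$ in (4). Then $\Psi=Z_T/(1+m)$ and $G(d)=\frac12(1-m)\sum_td_t$. Also,

$$
\sum_td_t\ge w_1-w_2\ge\frac{c_\delta w_2}{2v_1}\ge T^{-O(1)}e^{\sqrt{c_\delta T}}.
$$

Lemma 1 gives $V(P)\le T^{O(1)}\exp(-2\sqrt{c_\delta T})$. ∎

### D.3 Proof of Theorem 4

Under $p_t=1/2$ we have $E\tau_t=0$, so $\beta=0$. Write

$$
\phi_t=(\xi_t-\tau_t)+\tau_t+(2A_t-1).
$$

By (7), the projection in Appendix A removes the last two terms. It leaves the first, which has mean zero given $(H_t,A_t)$. Thus $\Sigma(0)$ is diagonal with entries $1,1-\rho^2,\dots,1-\rho^2$. Every entry of $M$ is $1/2$, and the first formula follows.

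For the second protocol, take $L(y)=8y^2-\rho y/4$. Then $y_L=\rho/32$ and $c=\rho^2/256$. Use (C.1) with $\ell=0$, set $w_{T+1}=1$, and extend (7) to $t=T+1$. Starting from $Z_0=0$, define

$$
p_t=\frac12+\frac{\operatorname{sgn}(Z_{t-1})}4,\qquad
\psi_t=\frac{(A_t-p_t)(Y_t-1/2)}{p_t(1-p_t)},
$$

$$
x_t=\psi_t-\tau_t+\frac{w_{t+1}}{w_t}\tau_{t+1},\qquad Z_t=Z_{t-1}+w_tx_t .
$$

Consider replacing every $A_t$ by $1-A_t$ while keeping every $Y_t$. By induction, this sends $p_t$ to $1-p_t$ and reverses $\psi_t$, $\tau_t$ and $Z_t$. It therefore preserves the probability of each path. Hence $E\tau_t=0$, and (3) holds with $\beta=0$.

We have $|\psi_t|\le2$, $|x_t|\le4$ and $E(\psi_t\mid H_t)=\tau_t$. Also $w_{t+1}/w_t\ge e^{-\sqrt c}\ge1/2$. So on $\{Z_{t-1}\ne0\}$,

$$
E\{\operatorname{sgn}(Z_{t-1})x_t\mid H_t\}=-\frac{\rho\,w_{t+1}}{2w_t}\le-\frac\rho4 .
$$

Hoeffding's lemma now gives (C.2) with $K=0$.

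The sum $\Psi=\sum_tw_t\psi_t$ has the form (4), with $G(d)=\sum_tw_t/2$. By telescoping, $\Psi=Z_T-\tau_{T+1}$. Lemma 1 and (C.4) give

$$
V(P)\le Ce^{-2\sqrt{cT}}=Ce^{-\rho\sqrt T/8}. \qquad∎
$$

## E Proofs of Theorems 5 and 6

Write $D_t=I_td_t(S_t)$. Then $\|G(d)\|\le\sum_tE(|D_t|\,\|S_t\|)$.

### E.1 Proof of Theorem 5

By (3) and Assumption 2, $\delta\le e^{-S_t^\top\beta}\le1/\delta$ almost surely on $\{I_t=1\}$. We condition on $X_1$ until the last step. Put

$$
W_t=\sum_{s\ge t}E|D_s|,\qquad \nu=\lceil\sqrt T\rceil,\qquad r=\kappa^2\delta^4/64 .
$$

Cut $\{1,\dots,T\}$ into at most $\nu$ consecutive blocks of length at most $\nu$. Let $\{i,\dots,j\}$ be the first block with $W_{j+1}\le rW_i$. It exists because $W_{T+1}=0$, and it satisfies $W_i\ge r^\nu W_1$.

Define laws $Q^+$ and $Q^-$ by changing only the outcome probabilities at available times in this block. Under $Q^\pm$, replace $(\mu_t(1),\mu_t(0))$ by $(1/2,\delta/4)$ if $\pm D_t>0$, and by $(\delta/4,1/2)$ otherwise. Each changed factor has likelihood ratio in $[\delta/4,1/\delta]$, so $dQ^\pm/dP\le\delta^{-\nu}$.

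The conditional law of $(I_t,S_t)$ given $H_{t-1}$ involves at most one changed factor, and $(I_1,S_1)$ is fixed by $X_1$. Assumption 4 therefore gives, for all $t$,

$$
\frac{\kappa\delta}4E|D_t|\le E_{Q^\pm}|D_t|\le\frac1{\kappa\delta}E|D_t| .
$$

We now compare the means of the terms of $\Psi$ under the two laws.

- The terms $h_t(H_t)(A_t-p_t)$ have mean zero under both.
- For $t<i$, the term $D_t\phi_t$ has the same mean under both.
- For $i\le t\le j$, we have $\pm E_{Q^\pm}(D_t\phi_t\mid H_t)\ge\delta|D_t|/4$.
- For $t>j$, we have $|E_{Q^\pm}(D_t\phi_t\mid H_t)|\le|D_t|/\delta$.

Hence

$$
E_{Q^+}\Psi-E_{Q^-}\Psi\ge2\Big\{\frac{\kappa\delta^2(1-r)}{16}-\frac r{\kappa\delta^2}\Big\}W_i\ge\frac{\kappa\delta^2}{16}W_i .
$$

One of the two laws, say $Q$, thus has $|E_Q\Psi|\ge\kappa\delta^2W_i/32$. It follows that

$$
E(\Psi^2\mid X_1)\ge\delta^\nu E_Q(\Psi^2)\ge\delta^\nu r^{2\nu}\Big(\frac{\kappa\delta^2}{32}\Big)^2W_1^2 .
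$$

Now average over $X_1$. Since $E(W_1^2)\ge(EW_1)^2\ge\|G(d)\|^2$, Lemma 1 completes the proof. ∎

### E.2 Proof of Theorem 6

**(a)** Let $R_t$ be the sum of the first $t$ terms of $\Psi$ in (4). At available times, introduce $\omega_t$ as in Appendix B. Since $\beta=0$, we have $E(R_t\mid H_t,\omega_t)=R_{t-1}+D_tx$, where $|x|\le1$ and $x=\omega_t$ if $\omega_t\ne0$. By Jensen's inequality,

$$
E(R_t^2\mid H_t)\ge(1-\rho)(R_{t-1}^2+D_t^2)+\rho(|R_{t-1}|-|D_t|)_+^2. \tag{E.1}
$$

At unavailable times, $D_t=0$ and (E.1) is an equality.

The right side of (E.1) is at least $(1-\rho)D_t^2$. It is also at least $(1-\rho^2)R_{t-1}^2$. Indeed, if $|D_t|\le|R_{t-1}|$ it equals $(1-\rho^2)R_{t-1}^2+(|D_t|-\rho|R_{t-1}|)^2$, and otherwise it is at least $2(1-\rho)R_{t-1}^2$.

Using the first bound at time $t$ and the second at all later times gives

$$
E(\Psi^2)\ge(1-\rho)(1-\rho^2)^{T-t}E(D_t^2).
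$$

By the Cauchy–Schwarz inequality and a geometric sum,

$$
\|G(d)\|\le\sum_t\{E(D_t^2)\}^{1/2}\le C(1-\rho^2)^{-T/2}\{E(\Psi^2)\}^{1/2}.
$$

Lemma 1 gives the claim.

**A common construction for (b) and (c).** Randomize with probability $1/2$ at available times, and use (5) with

$$
Z_t=\sum_{s\le t}I_sS_s\xi_s,\qquad\tau_t=-\rho\operatorname{sgn}(Z_{t-1}).
$$

Take $I_1=S_1=1$, and let $(I_t,S_t)$ be a function of $|Z_{t-1}|$ for $t\ge2$. A global change of sign of $\xi$ preserves its law, fixes $(I_t,S_t)$ and reverses $\tau_t$. Hence $E(\tau_t\mid I_t,S_t)=0$, and (3) holds with $\beta=0$.

Since $I_t\xi_t=\phi_t-2I_t(A_t-p_t)$, the sum $Z_T$ has the form (4) with $d_t(s)=s$. Also $G(d)=\frac12\sum_tE(I_tS_t^2)\ge\frac12$. Lemma 1 gives $V(P)\le4E(Z_T^2)$.

**(b)** For $t\ge2$, take $I_t=1$ and $S_t=\rho|Z_{t-1}|$, which has finitely many values. Then

$$
E(Z_t^2\mid H_t)=Z_{t-1}^2+2S_t\tau_tZ_{t-1}+S_t^2=(1-\rho^2)Z_{t-1}^2 .
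$$

Thus $E(S_t^2)\le1$ and $E(Z_T^2)=(1-\rho^2)^{T-1}$.

**(c)** For $t\ge2$, take $S_t=1$ and $I_t=1(Z_{t-1}\ne0)$. Then $|Z_t|$ is a random walk that starts from $|Z_1|=1$, steps upward with probability $\delta$, and is absorbed at 0. With $y=y_0/2$ we have $e^{\Lambda(y)}=(1-\rho^2)^{1/2}$. Therefore

$$
E(Z_T^2)\le y^{-2}E\big(e^{y|Z_T|};Z_T\ne0\big)\le y^{-2}e^{y}(1-\rho^2)^{(T-1)/2}. \qquad∎
$$
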